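# THE HESSIAN OF THE LAGRANGIAN AT MINIMAX POINTS OF A QUADRATIC WITH QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Yuan proved that at a global minimizer of a quadratic subject to two quadratic inequalities with independent gradients, the Hessian of the Lagrangian has at most one negative eigenvalue. We extend this from the minimum to higher minimax levels. For $m$ quadratic inequalities, consider a minimax value defined by a $j$-dimensional mod 2 homology class of a bounded component of the feasible set, possibly relative to a compact set lying below that value. It is attained at a Fritz John point where the Hessian has at most $j+m-1$ negative eigenvalues. For an absolute class with $j\ge1$, the same Hessian has at least $j+1$ nonpositive eigenvalues. Both bounds are sharp. Corresponding bounds hold for affine functions on a compact semialgebraic manifold if and only if the manifold is tight.

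**Key words.** quadratic constraint, Hessian of the Lagrangian, minimax value, mountain pass, tight manifold

**AMS subject classifications.** 90C20, 90C46, 58E05

## 1. Introduction.

Trust region methods for constrained optimization lead to subproblems with a quadratic objective and two quadratic constraints (see [8]). We consider the general problem

$$\min\{q(x):\ c_i(x)\le 0,\ i=1,\dots,m,\ x\in\Re^n\}, \tag{1.1}$$

where $m\ge1$ and $q,c_1,\dots,c_m$ are quadratics with arbitrary Hessians $Q,C_1,\dots,C_m$. Let $E$ be the feasible set. A point $x^*\in E$ is a Fritz John point if some nonzero $\mu=(\mu_0,\dots,\mu_m)\ge0$ satisfies

$$\mu_0\nabla q(x^*)+\sum_{i=1}^m\mu_i\nabla c_i(x^*)=0,\qquad \mu_ic_i(x^*)=0\quad(i=1,\dots,m). \tag{1.2}$$

The corresponding Hessian of the Lagrangian is

$$B=\mu_0Q+\mu_1C_1+\dots+\mu_mC_m. \tag{1.3}$$

If the gradients of the active constraints are independent, we can take $\mu_0=1$, and $x^*$ is a Kuhn–Tucker point. We write $\operatorname{ind}(B)$ for the number of negative eigenvalues of $B$ and $\operatorname{ind}_0(B)$ for the number of nonpositive ones.

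For one strictly feasible constraint, $B$ can be chosen positive semidefinite at a global minimizer (Moré [16]). For two constraints with independent gradients, $\operatorname{ind}(B)\le1$. This was shown by Yuan [19] for convex constraints and by Peng and Yuan [17, Theorem 4.3] in general. It is one better than the second order necessary condition, and such a gain cannot be expected at local minimizers (see Martínez [15]).

Later work on two constraints has also concentrated on minimizers. Ai and Zhang [2], Beck and Eldar [3], and Cheng and Martins [9] studied when the duality gap vanishes, and Bomze and Overton [6] gave conditions based on copositivity. In another line of work, Agrachev and Lerario [1] and Blekherman and Dunbar [4] related the homology of a set defined by quadratic inequalities to the inertia of all nonnegative combinations of the defining forms. Our subject is the particular combination (1.3) that belongs to a stationary point at a prescribed level.

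Throughout, homology has coefficients in $\mathbb Z_2$. Let $K$ be a bounded union of connected components of $E$, let $A\subset K$ be compact and possibly empty, and let $\alpha\in H_j(K,A)$ be nonzero. Its minimax value is

$$\gamma=\inf_{\sigma\in\alpha}\ \max_{x\in|\sigma|}q(x), \tag{1.4}$$

where $\sigma$ runs over the relative cycles representing $\alpha$ and $|\sigma|$ is the support of $\sigma$. We assume that $q<\gamma$ on $A$. The class of a point gives the minimum over a component, and classes of paths give mountain pass values.

We prove that some Fritz John point of value $\gamma$ has a multiplier with

$$\operatorname{ind}(B)\le j+m-1, \tag{1.5}$$

and, if $A=\emptyset$ and $j\ge1$, also

$$\operatorname{ind}_0(B)\ge j+1. \tag{1.6}$$

The usual Morse index estimates (see [12], [14]) give only $j+m$ and $j$, respectively. For two constraints, (1.5) allows at most two negative eigenvalues at a mountain pass. For an absolute class with $j\ge 1$, the two bounds then determine the inertia of a nonsingular $B$ completely.

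We derive these bounds from a theorem about affine functions on compact semialgebraic manifolds that are tight in the sense of Kuiper [13]. That theorem contains Theorem 4.3 of [17], including the case of unbounded $E$. It also covers trace problems with orthogonality constraints, and these constraints are not counted in $m$. Our contribution lies in the levels $j\ge1$, the lower bound, and the identification of tightness as the exact hypothesis.

Three ideas are borrowed. Intersecting the constraint surfaces with a negative subspace of $B$ comes from [19] and [17]. Completing a descending disc to a cycle goes back to Morse and to Bott and Samelson [7]. Estimating indices at minimax levels through nondegenerate approximations is the method of Lazer and Solimini [14].

Section 2 collects the results that we quote, and section 3 treats a single nondegenerate Kuhn–Tucker point. The main theorems, their consequences, and examples of sharpness are in section 4. Section 5 contains some remarks.

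## 2. Some known results.

Let $M\subset\Re^N$ be a compact, smooth, semialgebraic submanifold without boundary, and let $f_0,\dots,f_m$ be affine functions. Consider

$$\min\{f_0(x):x\in\Omega\},\qquad \Omega=\{x\in M: f_i(x)\le0,\ i=1,\dots,m\}. \tag{2.1}$$

All derivatives are taken along $M$. Fritz John and Kuhn–Tucker points are defined as in (1.2), and $B$ is the Hessian of $\sum_{i=0}^m\mu_if_i$ on $M$ at its critical point $x^*$. For $K\subset\Omega$ put

$$K^{\le t}=\{x\in K:f_0(x)\le t\},\qquad K^{<t}=\{x\in K:f_0(x)<t\}.$$

Semialgebraic sets have the homotopy type of finite complexes, and compact ones are neighborhood retracts (see [5]).

For $I\subset\{1,\dots,m\}$ let $X_I=\{x\in M:f_i(x)=0,\ i\in I\}$. We call (2.1) *regular* if the following conditions hold.

- For every $I$, the differentials $df_i$, $i\in I$, are independent on $X_I$.
- Every critical point of $f_0$ on $X_I$ is nondegenerate, and none of its $|I|$ Lagrange multipliers is zero.
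- Distinct critical points, over all $I$, have distinct values.

By Sard's theorem, (2.1) can be made regular by subtracting arbitrarily small positive constants from $f_1,\dots,f_m$ and then adding an arbitrarily small linear function to $f_0$ (see [11], [12]).

Let $x^*$ be a Kuhn–Tucker point of a regular problem, with active set $I$. Its *Morse index* $j$ is the number of negative eigenvalues of $B$ on the tangent space of $X_I$. A *descending disc* is a sufficiently small smooth $j$-disc in $X_I$, centered at $x^*$, on whose tangent space at $x^*$ the form $B$ is negative definite.

THEOREM 2.1 (see [11], [12]). *Let* (2.1) *be regular, let $K$ be a union of components of $\Omega$, and let $t\in\Re$. Then $K^{\le t}$ is a strong deformation retract of $K^{\le t+\delta}$ for small $\delta>0$. If $K$ contains no Kuhn–Tucker point of value $t$, then $H_*(K^{\le t},K^{<t})=0$. If it contains one, of Morse index $j$, this homology is $\mathbb Z_2$ in degree $j$ and zero otherwise, and any descending disc generates it.*

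The manifold $M$ is *tight* if

$$H_*(M\cap h)\longrightarrow H_*(M)\quad\text{is injective for every closed half-space }h. \tag{2.2}$$

It suffices to check (2.2) for half-spaces $\{f\le t\}$, where $f$ is a Morse function on $M$ and $t$ is a regular value. Indeed, every $M\cap h$ is a retract of a slightly larger set of this kind.

THEOREM 2.2 (see [7], [13], [18]). *The manifold of real symmetric, or complex Hermitian, orthogonal projectors of a given size and rank is tight.*

For (1.1) we need only real projectors of rank one. They form the projective space

$$\mathbb P^n=\{zz^T/z^Tz:\ 0\ne z\in\Re^{n+1}\},$$

on which the affine functions are the quotients $z^TFz/z^Tz$. Here (2.2) is elementary. The set $\{z^TFz\le0\}$ deforms onto the projective subspace spanned by the eigenvectors of $F$ with nonpositive eigenvalues.

THEOREM 2.3 (see Conner and Floyd [10, Theorem 17.2]). *Let $U$ have the homotopy type of a finite complex, and let $S$ be a closed manifold. A map $\phi:S\to U$ extends over a compact manifold with boundary $S$ if and only if $\langle w\,\phi^*u,[S]\rangle=0$ for every $u\in H^*(U)$ and every monomial $w$ in the Stiefel–Whitney classes of $S$.*

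The total Stiefel–Whitney class of a sphere is $1$. For a sphere the condition therefore reduces to $\phi_*[S]=0$.

## 3. Nondegenerate Kuhn–Tucker points.

In this section $M$ is tight, (2.1) is regular, and $K$ is a union of components of $\Omega$. Let $x^*\in K$ be a Kuhn–Tucker point with value $\gamma$ and Morse index $j$. Its Lagrangian

$$L=f_0+\sum_{i=1}^m\mu_if_i$$

is affine, and

$$L(x^*)=\gamma,\qquad L\le f_0\ \text{ on }K. \tag{3.1}$$

Denote by $\xi$ the generator of $H_j(K^{\le\gamma},K^{<\gamma})$. We show that each extreme value of the inertia of $B$ has a global consequence for $\xi$.

LEMMA 3.1. *If $\operatorname{ind}(B)\ge j+m$, then $\xi$ is represented by a cycle of $K^{\le\gamma}$ which bounds in $K$. In particular, $\xi$ is mapped to zero in $H_j(K,K^{<\gamma})$.*

*Proof.* Let $I$ be the active set and $T$ the tangent space of $X_I$ at $x^*$. Take a subspace $V$ of dimension $j+m$ on which $B$ is negative definite. Then

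$$j+m-|I|\le\dim(V\cap T)\le j. \tag{3.2}$$

Hence all constraints are active, $\dim(V\cap T)=j$, and $V$ is transverse to $T$. Put

$$X=X_{\{1,\dots,m\}},\qquad X'=X_{\{2,\dots,m\}},$$

where $X'=M$ if $m=1$.

Choose a small smooth $(j+m)$-disc $D\subset M$, centered at $x^*$ and tangent to $V$. It is transverse to $X$ and $X'$, and $L<\gamma$ on $D\setminus\{x^*\}$. The sphere $\partial D$ lies in $\{L\le\gamma-\delta\}$ for some $\delta>0$, and it bounds in $M$. By (2.2) it is homologous to zero in

$$U=\{x\in M:L(x)<\gamma\}.$$

By Theorem 2.3 the inclusion $\partial D\to U$ extends over a compact manifold with boundary $\partial D$. Gluing this manifold to $D$, we obtain a closed $(j+m)$-manifold $Z$ and a map $\phi:Z\to M$ such that

$$L(\phi(z))<\gamma\qquad\text{for all }z\ne z^*, \tag{3.3}$$

where $z^*$ is the center of $D$.

We perturb $\phi$ outside a neighborhood of $z^*$ to make it smooth and transverse to $X$ and $X'$. By compactness, a small perturbation preserves (3.3). Now $\phi^{-1}(X')$ is a closed $(j+1)$-manifold on which $0$ is a regular value of $f_1\circ\phi$. Therefore

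$$\{z\in\phi^{-1}(X'):\ f_1(\phi(z))\le0\} \tag{3.4}$$

is a compact manifold with boundary $\phi^{-1}(X)$. Let $W$ be its component containing $z^*$. The set $\phi(W)$ is feasible, connected, and contains $x^*$, so it lies in $K$. Thus the cycle $\phi|_{\partial W}$ bounds in $K$.

On $X$ we have $f_0=L$. By (3.3), $\phi$ maps $\partial W\setminus\{z^*\}$ into $K^{<\gamma}$. Near $z^*$ it embeds $\partial W$ as $D\cap X$, whose tangent space is $V\cap T$. This is a descending disc, so the cycle represents $\xi$. □

LEMMA 3.2. *If $\operatorname{ind}_0(B)\le j$, then every class $\beta\in H_j(K^{\le\gamma})$ that is mapped to $\xi$ has a nonzero image in $H_j(M)$.*

*Proof.* Since $\operatorname{ind}(B)\ge j$, the form $B$ is nonsingular with exactly $j$ negative eigenvalues. The Morse lemma gives coordinates $(v,w)$ on $M$ near $x^*$, with $v\in\Re^j$, in which

$$L=\gamma-\|v\|^2+\|w\|^2.$$

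Let $G=\{x\in M:L(x)\le\gamma\}$. Near $x^*$ this set is the cone $\|w\|\le\|v\|$. By excision and shrinking $w$, the projection to $v$ identifies $H_j(G,G\setminus\{x^*\})$ with $H_j(\Re^j,\Re^j\setminus\{0\})=\mathbb Z_2$.

A descending disc projects diffeomorphically onto a neighborhood of $v=0$, so it generates this group. By (3.1),

$$(K^{\le\gamma},K^{<\gamma})\subset(G,G\setminus\{x^*\}). \tag{3.5}$$

Hence $\beta$ has a nonzero image in $H_j(G,G\setminus\{x^*\})$, and therefore in $H_j(G)$. The lemma now follows from (2.2). □

## 4. Conditions at minimax levels.

We first treat (2.1). No constraint qualification or nondegeneracy is assumed.

THEOREM 4.1. *Let $M$ be tight, let $K$ be a union of components of $\Omega$, and let $A\subset K$ be compact. Let $\alpha\in H_j(K,A)$ be nonzero, define $\gamma$ by* (1.4) *with $f_0$ in place of $q$, and assume that $f_0<\gamma$ on $A$. Then there are a Fritz John point $x^*\in K$ with $f_0(x^*)=\gamma$ and a multiplier for which*

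$$\operatorname{ind}(B)\le j+m-1,\qquad \operatorname{ind}_0(B)\ge j. \tag{4.1}$$

*If $A=\emptyset$ and $\alpha$ is mapped to zero in $H_j(M)$, they can be chosen so that in addition*

$$\operatorname{ind}_0(B)\ge j+1. \tag{4.2}$$

*Proof.* Suppose first that the problem is regular. By Theorem 2.1, $\alpha$ is the image of a class $\beta\in H_j(K^{\le\gamma},A)$.

The image of $\alpha$ in $H_j(K,K^{<\gamma})$ is nonzero. Otherwise, the exact sequence of the triple $(K,K^{<\gamma},A)$ would give a representative with compact support in $K^{<\gamma}$, contrary to (1.4).

It follows that $\beta$ has a nonzero image $\xi$ in $H_j(K^{\le\gamma},K^{<\gamma})$, and that $\xi$ remains nonzero in $H_j(K,K^{<\gamma})$. By Theorem 2.1 there is a Kuhn–Tucker point of value $\gamma$ and Morse index $j$, so $\operatorname{ind}_0(B)\ge j$. Lemma 3.1 gives the first inequality of (4.1). Under the additional assumption, Lemma 3.2 gives (4.2).

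In the general case, take regular problems with data

$$f_0^k(x)=f_0(x)+w_k^Tx,\qquad f_i^k=f_i-b_{ik},\qquad w_k\to0,\quad 0<b_{ik}\to0,$$

and feasible sets $\Omega_k\supset\Omega$. Choose an open neighborhood $O$ of $K$ in $M$ whose closure misses $\Omega\setminus K$. For large $k$, the set $\Omega_k$ misses $\partial O$. Hence $K_k=\Omega_k\cap O$ is a union of components of $\Omega_k$. It contains $K$ and converges to $K$ in the Hausdorff distance.

Let $r$ be a retraction of a neighborhood of $K$ onto $K$. For large $k$ it is defined on $K_k$, and

$$\max_{x\in K_k}|f_0(r(x))-f_0^k(x)|\to0. \tag{4.3}$$

Let $\alpha_k$ be the image of $\alpha$ in $H_j(K_k,A)$, and let $\gamma_k$ be its minimax value for $f_0^k$. Every representative of $\alpha$ represents $\alpha_k$, and $r$ carries representatives of $\alpha_k$ to representatives of $\alpha$. Thus $\alpha_k\ne0$, and (4.3) gives $\gamma_k\to\gamma$. In particular, $f_0^k<\gamma_k$ on $A$ for large $k$. If $\alpha$ is an absolute class that vanishes in $H_j(M)$, so is $\alpha_k$.

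The regular case yields points $x_k\in K_k$ of value $\gamma_k$, with multipliers satisfying the required inequalities. Scale each multiplier so that its entries sum to one, and pass to a convergent subsequence. The limit is a Fritz John point $x^*\in K$ of value $\gamma$, and the Hessians converge in a chart at $x^*$. Since $\operatorname{ind}$ is lower semicontinuous and $\operatorname{ind}_0$ is upper semicontinuous, the inequalities hold in the limit. □

To return to (1.1), embed $\Re^n$ as an open dense subset of $\mathbb P^n$ by $z=(1,x)$. For a quadratic $p$, the function

$$\hat p(x)=\frac{p(x)}{1+\|x\|^2} \tag{4.4}$$

extends to an affine function on $\mathbb P^n$. We can now give our main result for quadratics.

THEOREM 4.2. *Let $K$ be a bounded union of components of $E$, let $A\subset K$ be compact, and let $\alpha\in H_j(K,A)$ be nonzero. Define $\gamma$ by* (1.4), *and assume that $q<\gamma$ on $A$. Then there are $x^*\in K$ with $q(x^*)=\gamma$ and a nonzero $\mu\ge0$ satisfying* (1.2) *such that the matrix* (1.3) *has at most $j+m-1$ negative eigenvalues. If $A=\emptyset$ and $j\ge1$, they can be chosen so that it also has at least $j+1$ nonpositive eigenvalues.*

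*Proof.* Take $M=\mathbb P^n$, $f_0=\widehat{q-\gamma}$, and $f_i=\hat c_i$. The set $K$ is compact and open in $\Omega$, so it is a union of components of $\Omega$.

Every representative of $\alpha$ has $\max f_0\ge0$, and a representative with $q\le\gamma+\delta$, where $\delta>0$, has $f_0\le\delta$. Hence the minimax value of $f_0$ is zero, and $f_0<0$ on $A$. If $A=\emptyset$ and $j\ge1$, then $\alpha$ vanishes in $H_j(\Re^n)$, and so in $H_j(\mathbb P^n)$.

Let $x^*$ and $\mu$ be given by Theorem 4.1. The function

$$\sum_{i=0}^m\mu_if_i(x)=\frac{\mu_0(q(x)-\gamma)+\sum_{i=1}^m\mu_ic_i(x)}{1+\|x\|^2} \tag{4.5}$$

vanishes at $x^*$ together with its gradient. Therefore (1.2) holds, and the Hessian of (4.5) at $x^*$ is a positive multiple of (1.3). □

The case $j=0$ gives the following statement. For $m=2$ and independent gradients, its first alternative is Theorem 4.3 of [17].

COROLLARY 4.3. *Suppose that $x^*$ is a global minimizer of* (1.1), *or that it minimizes $q$ on a bounded component of $E$. Then $x^*$ has a Fritz John multiplier with $\operatorname{ind}(B)\le m-1$.*

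*Proof.* Assume that $q(x^*)=0$, put $p(x)=\|x-x^*\|^2$, and let $\varepsilon>0$. In the second case, apply Theorem 4.2 to the objective $q+\varepsilon p$ and the class of the point $x^*$. No other point of the component has value zero.

In the first case, consider (2.1) on $\mathbb P^n$ with $f_0=\hat q+\varepsilon\hat p$ and $f_i=\hat c_i+\varepsilon\hat p$. The function $\hat p$ is positive except at $x^*$. A feasible point $z\ne x^*$ thus has $\hat c_i(z)<0$ for all $i$, so it is a limit of points of $E$. Consequently $\hat q(z)\ge0$ and $f_0(z)>0$. Apply Theorem 4.1 to the class of $x^*$, which is the only feasible point of value zero.

In both cases we obtain a multiplier at $x^*$, with entries summing to one, such that $\operatorname{ind}(B+\eta I)\le m-1$ for some $\eta\in[0,2\varepsilon]$. Now let $\varepsilon\to0$ along a subsequence. □

Boundedness of the component is needed. For $q(x)=x^2+x$ and $c_1(x)=1-x^2$, the point $x^*=1$ minimizes $q$ on the component $[1,\infty)$, and $B=-1$.

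For mountain passes, boundedness can be replaced by the condition used for existence in [17, Lemma 3.1]:

$$d\ne0,\quad d^TC_id\le0\ \ (i=1,\dots,m)\quad\Longrightarrow\quad d^TQd>0. \tag{4.6}$$

COROLLARY 4.4. *Let $x_0,x_1$ lie in one component of $E$, and assume that this component is bounded or that* (4.6) *holds. Let $\gamma$ be the infimum of $\max q$ over all feasible paths from $x_0$ to $x_1$. If $\gamma>\max\{q(x_0),q(x_1)\}$, then some Fritz John point of value $\gamma$ has a multiplier with $\operatorname{ind}(B)\le m$.*

*Proof.* Use the functions $f_i$ from the proof of Theorem 4.2. Let $K$ be the component of $\Omega$ containing $A=\{x_0,x_1\}$. Under either assumption, $K^{\le0}$ has no point at infinity. Hence the infimum of $\max f_0$ over paths in $K$ from $x_0$ to $x_1$ is zero.

Only finitely many classes in $H_1(K,A)$ have boundary $[x_0]+[x_1]$, and the support of any representative contains such a path. One of these classes therefore has minimax value zero. The result follows from Theorem 4.1 and (4.5). □

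Two examples show that our bounds are sharp. Both use variables $x=(u,v)\in\Re^k\times\Re^j$ and the balls

$$c_i(x)=\|x\|^2-u_i\le0,\qquad i=1,\dots,k. \tag{4.7}$$

Their active gradients are always independent. Indeed, a dependence among $l$ active gradients forces the corresponding $u_i$ to equal $1/(2l)$ and all other coordinates to vanish. Then $\|x\|^2=1/(4l)$, so these constraints are not active.

*Example* 1. Let $j\ge0$ and $0\le e\le m-1$. Take $k=m$ and, for $t>0$,

$$q(x)=tP(u)-\|v\|^2-\sum_{i=1}^mc_i(x),$$

$$P(u)=2\Big(\sum_{i\le e+1}u_i\Big)^2-\sum_{i\le e+1}u_i^2+\sum_{i>e+1}u_i^2 .$$

The form $P$ has $e$ negative eigenvalues and is positive on $E\setminus\{0\}$. The origin is a Kuhn–Tucker point with all multipliers equal to one, and there $\operatorname{ind}(B)=j+e$.

Let $D$ be a small $j$-disc about the origin in $\{c_1=\dots=c_m=0\}$. On it $u=O(\|v\|^2)$, so $q<0$ on $D\setminus\{0\}$. Let $\alpha$ be its class in $H_j(E,\partial D)$. Projection to $v$ shows that every representative meets $\{v=0\}$, and $q\ge0$ at feasible points of this set. Hence $\gamma=0$.

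Any other Kuhn–Tucker point of value zero is a critical point, with value $t$, of $(\|v\|^2+\sum c_i)/P$ on the manifold of its active constraints. By Sard's theorem there is none for almost every $t$. Taking $e=m-1$ shows that (1.5) is sharp for all $j$ and $m$.

*Example* 2. Let $j\ge1$ and $1\le e\le m-1$. Take $k=e$ in (4.7), let $\bar u$ be the mean of the $u_i$, and put

$$\pi(x)=\big(\sqrt e\,(\bar u-\tfrac1{2e}),\ v\big)\in\Re^{j+1}.$$

Add the constraint $c_{e+1}=\rho^2-\|\pi(x)\|^2$, with $\rho$ slightly less than $1/(2\sqrt e)$, and let any remaining constraints be identically $-1$. For $0<t<1$, let

$$q(x)=-t\|x\|^2-\sum_{i=1}^ec_i(x).$$

The map $\pi$ carries $X=\{c_1=\dots=c_e=0\}$ homeomorphically onto the sphere of radius $1/(2\sqrt e)$, and it has no zero on $E$. Hence $\alpha=[X]$ is nonzero in $H_j(E)$, and each representative meets $\{v=0,\ \bar u<1/(2e)\}$. At feasible points of this set, $u$ is nonnegative and small, so

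$$q=\sum_i u_i-(t+e)\|u\|^2\ge0.$$

Since $q\le0$ on $X$, we have $\gamma=0$. At the origin $B=-2tI$, so $\operatorname{ind}(B)=\operatorname{ind}_0(B)=j+e$.

For almost every $\rho$ the active gradients are independent everywhere. Sard's theorem, applied to $-\sum_{i\le e}c_i/\|x\|^2$, then shows that for almost every $t$ the origin is the only Fritz John point of value zero. Thus every value from $j+1$ to $j+m-1$ occurs for absolute classes.

Theorem 4.1 also gives information on minimizers of problems with many quadratic equality constraints. Consider

$$\min\{\operatorname{tr}(Y^*QY):\ Y^*Y=I_r,\ \operatorname{tr}(Y^*C_iY)\le b_i,\ i=1,\dots,m\}, \tag{4.8}$$

where $Y$ is a real or complex $n\times r$ matrix and the data are symmetric or Hermitian, respectively.

COROLLARY 4.5. *Every global minimizer $Y$ of* (4.8) *has a nonzero multiplier $\mu\ge0$, vanishing on inactive constraints, such that the range of $Y$ is invariant under* (1.3) *and the following holds. Let $\beta_1,\dots,\beta_r$ be the eigenvalues of $B$ on this range, and let $\beta_{r+1},\dots,\beta_n$ be those on its orthogonal complement. Then the number of pairs $(a,b)$ with $a\le r<b$ and $\beta_a>\beta_b$ is at most $m-1$ in the real case, and at most $(m-1)/2$ in the complex case.*

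*Proof.* The problem is of the form (2.1) on the tight manifold of projectors $\Pi$ of rank $r$. Adding $-\varepsilon\operatorname{tr}(YY^*\Pi)$ to the objective makes $YY^*$ the unique minimizer. Apply Theorem 4.1 with $j=0$ and let $\varepsilon\to0$. We find that $YY^*$ is a critical point of $\operatorname{tr}(B\Pi)$ whose Hessian has at most $m-1$ negative eigenvalues.

Criticality means that $B$ commutes with $YY^*$. In a common eigenbasis, the tangent vectors have entries $h_{ab}$, $a\le r<b$, and the Hessian is a positive multiple of

$$\sum_{a\le r<b}(\beta_b-\beta_a)|h_{ab}|^2.$$

Counting real dimensions completes the proof. □

Finally, the hypothesis on $M$ cannot be weakened.

THEOREM 4.6. *Let $M$ be a compact smooth semialgebraic submanifold without boundary. The conclusions of Theorem* 4.1 *hold for all data on $M$ if and only if $M$ is tight.*

*Proof.* Only necessity remains. If $M$ is not tight, there are an affine Morse function $f$, a regular value $t$, and a nonzero class $\alpha\in H_j(\{f\le t\})$ that vanishes in $H_j(M)$.

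Take $m=1$, $f_0=f$, $f_1=f-t$, and $K=\Omega$. Since $t$ is regular, $\gamma<t$. At any Fritz John point of value $\gamma$ the constraint is inactive, so $B$ is nonsingular. Then (4.1) and (4.2) would give $j+1\le\operatorname{ind}(B)\le j$, which is impossible. □

## 5. Discussion.

The gain of one eigenvalue found in [19] and [17] persists at every homological minimax level of a bounded feasible component. It comes from the fact that the intersection of the constraint surfaces bounds a feasible set, as in (3.4).

Quadratics enter only through the tightness of $\mathbb P^n$. By a theorem of Kuiper (see [13]), a connected tight smooth $n$-manifold spans an affine space of dimension at most $n(n+3)/2$, and $\mathbb P^n$ attains this bound. In this sense, quadratics form a largest family for which Theorem 4.1 holds.

Our conditions are necessary ones only. For $j\ge1$ they hold at some stationary point of the given level, and other points of that level may violate them. We have not determined whether (1.5) remains true for minimax families defined by homotopy classes of dimension at least two.

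## REFERENCES

[1] A. Agrachev and A. Lerario, *Systems of quadratic inequalities*, Proc. London Math. Soc., 105 (2012), pp. 622–660.

[2] W. Ai and S. Zhang, *Strong duality for the CDT subproblem: A necessary and sufficient condition*, SIAM J. Optim., 19 (2009), pp. 1735–1756.

[3] A. Beck and Y. C. Eldar, *Strong duality in nonconvex quadratic optimization with two quadratic constraints*, SIAM J. Optim., 17 (2006), pp. 844–860.

[4] G. Blekherman and A. Dunbar, *A topological approach to simple descriptions of convex hulls of sets defined by three quadrics*, arXiv:2405.18282, 2024.

[5] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[6] I. M. Bomze and M. L. Overton, *Narrowing the difficulty gap for the Celis–Dennis–Tapia problem*, Math. Program., 151 (2015), pp. 459–476.

[7] R. Bott and H. Samelson, *Applications of the theory of Morse to symmetric spaces*, Amer. J. Math., 80 (1958), pp. 964–1029.

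[8] M. R. Celis, J. E. Dennis, Jr., and R. A. Tapia, *A trust region strategy for nonlinear equality constrained optimization*, in Numerical Optimization, SIAM, Philadelphia, 1985, pp. 71–82.

[9] S. Cheng and N. C. Martins, *An optimality gap test for a semidefinite relaxation of a quadratic program with two quadratic constraints*, arXiv:1907.02989, 2019.

[10] P. E. Conner and E. E. Floyd, *Differentiable Periodic Maps*, Springer, Berlin, 1964.

[11] M. Goresky and R. MacPherson, *Stratified Morse Theory*, Springer, Berlin, 1988.

[12] H. Th. Jongen, P. Jonker, and F. Twilt, *Nonlinear Optimization in Finite Dimensions*, Kluwer, Dordrecht, 2000.

[13] N. H. Kuiper, *Minimal total absolute curvature for immersions*, Invent. Math., 10 (1970), pp. 209–238.

[14] A. C. Lazer and S. Solimini, *Nontrivial solutions of operator equations and Morse indices of critical points of min-max type*, Nonlinear Anal., 12 (1988), pp. 761–775.

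[15] J. M. Martínez, *Local minimizers of quadratic functions on Euclidean balls and spheres*, SIAM J. Optim., 4 (1994), pp. 159–176.

[16] J. J. Moré, *Generalizations of the trust region problem*, Optim. Methods Software, 2 (1993), pp. 189–209.

[17] J.-M. Peng and Y.-X. Yuan, *Optimality conditions for the minimization of a quadratic with two quadratic constraints*, SIAM J. Optim., 7 (1997), pp. 579–594.

[18] M. Takeuchi and S. Kobayashi, *Minimal imbeddings of R-spaces*, J. Differential Geometry, 2 (1968), pp. 203–215.

[19] Y. Yuan, *On a subproblem of trust region algorithms for constrained optimization*, Math. Programming, 47 (1990), pp. 53–63.
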